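# The Price of Making a Fuzzy Environment Binary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning automaton (LA) in a fuzzy environment receives feedback on $Q+1$ levels. The BIFLA scheme of Di, Li and Li splits each signal into a fractional reward and a fractional penalty, a transformation that preserves the optimal action. This paper asks how much speed it gives up. We compare the number of interactions per unit of $\log(1/\text{error})$ with the characteristic time $T^*$, the optimal fixed-confidence guarantee under complete feedback.

Consider schemes that treat a fuzzy environment like its binary image. For every $Q\ge2$, their best worst-case ratio is exactly $1/2$ with two actions, and lies between $R-1$ and $R$ with $R\ge3$ actions. For $R\ge3$, any such scheme that meets $T^*$ in all binary environments has an unbounded ratio. A new scheme based on inverse squared ranks has ratio $O(R)$ and also meets the classical gap complexity up to a constant. The ratio of BIFLA itself is infinite.

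*Keywords:* Learning automaton, Fuzzy environment, Best-arm identification

## 1. Introduction

A learning automaton searches for the action with the highest expected reward by interacting with a random environment [2]. It is judged by its accuracy and its mean number of interactions, both measured in the same environment. Most schemes are designed for P-model environments, whose feedback is binary.

Di, Li and Li [1] handle multi-level feedback by counting a signal $\beta\in[0,1]$ as $\beta$ rewards and $1-\beta$ penalties. Their Theorem 1 shows that the resulting binary environment has the same optimal action. The difficulty of finding that action, however, can change. An action that always returns $1/2$ is mapped to a fair coin, and the characteristic time can grow by an arbitrarily large factor.

One might therefore expect an unbounded loss of speed. We show that the unavoidable loss is bounded independently of $Q$, and we determine it to within an additive one. The contributions are the following.

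1. Two distribution-free inequalities relate the characteristic time of the complete feedback to the error exponents of plain reward sums (Theorem 1).
2. The price of the transformation is exactly $1/2$ for two actions and lies in $[R-1,R]$ for $R\ge3$ (Theorem 2).
3. For $R\ge3$, a finite price is incompatible with meeting the P-model benchmark exactly (Theorem 3). A new scheme combines a price of optimal order with the gap complexity (Theorem 4).
4. BIFLA has infinite cost whenever every action can return both crisp signals (Proposition 1).

Section 2 states the problem and reviews earlier work. Section 3 gives the schemes and the proofs. Section 4 compares them with existing schemes, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Formulation of the Problem

As in [1], the actions are $\alpha_1,\dots,\alpha_R$ and the feedback set is $B=\{0,1/Q,\dots,1\}$. An environment $\mathbf D$ assigns to $\alpha_r$ a law $\mathbf d_r$ on $B$, with mean $\xi_r$ and variance $\sigma_r^2$. We assume that $\Xi=(\xi_1,\dots,\xi_R)$ has a unique largest coordinate $\xi_m$. The *binary image* $\tilde{\mathbf D}$ has Bernoulli laws with the same means. The transformed feedback vector of [1] records, for each action, the number of selections and the sum of the feedback.

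For a vector $x$ with a unique largest coordinate $x_j$, call $j$ its *leader* and put
$$\Delta_r(x)=x_j-x_r\quad(r\ne j),\qquad \Delta_j(x)=\min_{r\ne j}\Delta_r(x).$$
Write $\Delta_r=\Delta_r(\Xi)$. The *gap complexity* is $H=\sum_r\Delta_r^{-2}$.

A scheme has a parameter $\mathcal T\to\infty$. It selects $\alpha_r$ a total of $N_r$ times, stops after $\tau=\sum_rN_r$ interactions, and outputs a wrong action with probability $\epsilon(\mathbf D)$. All schemes are assumed $\epsilon$-optimal: in every environment, $\mathrm E\tau<\infty$ for large $\mathcal T$ and $\epsilon(\mathbf D)\to0$. The *cost* of a scheme is
$$C(\mathbf D)=\limsup_{\mathcal T\to\infty}\frac{\mathrm E_{\mathbf D}\tau}{\log(1/\epsilon(\mathbf D))},$$
where the ratio is zero if $\epsilon(\mathbf D)=0$. The benchmark is the characteristic time, defined by
$$\frac1{T^*(\mathbf D)}=\sup_w\min_{r\ne m}\inf_{\lambda,\lambda'}\big\{w_m\mathrm{KL}(\mathbf d_m\|\lambda)+w_r\mathrm{KL}(\mathbf d_r\|\lambda')\big\}.\tag{1}$$
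Here $w$ ranges over positive probability vectors, and $\lambda,\lambda'$ over laws on $B$ with $\operatorname{mean}\lambda\le\operatorname{mean}\lambda'$.

**Definition.** The *price* of a scheme is $\sup_{\mathbf D}C(\mathbf D)/T^*(\mathbf D)$. A scheme is *$\Xi$-driven* if, for all $\mathbf D$ and $r$,
$$\mathrm E_{\mathbf D}N_r=\mathrm E_{\tilde{\mathbf D}}N_r+o(\mathrm E_{\tilde{\mathbf D}}\tau).\tag{2}$$
The *price of the transformation*, $\Pi(R,Q)$, is the infimum of the prices of $\Xi$-driven schemes.

Condition (2) says that the scheme treats the two environments as equivalent to first order. Our upper bounds use only counts and sums. Our lower bounds apply to every scheme satisfying (2), whatever it stores.

Restricting only the stored state would not ensure that the fuzzy information is discarded. For $R=Q=2$, let $S_1$ be the feedback sum of $\alpha_1$, and select $\alpha_2$ exactly when $N_2+2S_1$ is odd. Then $N_2$ counts the mediocre signals of $\alpha_1$, so its complete feedback vector can be recovered.

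### 2.2. Known Schemes and Bounds

A scheme whose error is at most $\delta$ in *every* environment needs at least $T^*\log(1/(2.4\delta))$ interactions on average. This bound is attained asymptotically for binary feedback [3], and for bounded feedback by using complete empirical distributions [4]. Price at most one is thus available without the transformation. A price below one is no contradiction, since $C(\mathbf D)$ involves the error in $\mathbf D$ alone.

Variance-dependent guarantees are obtained in [6, 7] by estimating variances. For a fixed budget, Barrier, Garivier and Stoltz [8] bound the error of successive rejects [9] through Chernoff exponents. Their divergences run in the direction opposite to (1). The two directions are compared for two Bernoulli actions in [5], and [10] converts fixed-confidence guarantees into fixed-budget ones with logarithmic losses. Every fixed-budget scheme loses a factor of order $\log R$ in some binary environment [11–13].

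Several tools below are borrowed. The dual description of (1) follows [4, 14]. The two-action rule is the classical random-walk test [15, 16], whose factor-four gain for Gaussian data is well known. Lower bounds that move one action across separated scales appear in [11–13]. There the budget is fixed, whereas here it may depend on the environment. Sampling by inverse rank appears in [9, 17], and exploration followed by verification in [18].

## 3. Learning from Transformed Feedback

### 3.1. Reward Sums and the Characteristic Time

**Lemma 1.** *If $c>1/4$ and $1+cz>0$, then*
$$\log(1+cz)\le \frac z4+\Big(c-\frac14\Big)(1-e^{-z}).$$

*Proof.* Let $F(z)$ be the right side minus the left side, and let $b(z)=z/(e^z-1)$. Then $F(0)=0$ and
$$(1+cz)F'(z)=(1-e^{-z})\Big[c^2b(z)-c\Big(1-\frac z4\Big)+\frac14\Big].$$
It suffices to show that the bracket is nonnegative. This is clear for $z\ge4$, and the hypothesis gives $z>-4$. For $y=|z|/4\in(0,1)$, the inequality $\tanh y\le y$ gives
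$$b(z)+\frac z2=y\Big(\tanh y+\frac1{\tanh y}\Big)\ge1+y^2.$$
Hence $b(z)\ge(1-z/4)^2$, and the bracket is at least $\big(c(1-z/4)-1/2\big)^2$. □

**Theorem 1.** *Let $r\ne m$, let $X\sim\mathbf d_m$ and $Y\sim\mathbf d_r$ be independent, and put $\phi_r(\theta)=-\log\mathrm Ee^{-\theta(X-Y)}$. Then:*

*(i) $1/T^*\le\max_{0\le\theta\le1}\phi_r(\theta)$.*

*(ii) If $\theta>0$ and $\phi_r(\theta)=0$, then $1/T^*\le\theta\Delta_r/4$.*

*Proof.* Since $w_m+w_r\le1$ in (1), it suffices to bound, for each $w\in(0,1)$,
$$G=\min\big\{w\,\mathrm{KL}(\mathbf d_m\|\lambda)+(1-w)\mathrm{KL}(\mathbf d_r\|\lambda'):\operatorname{mean}\lambda\le\operatorname{mean}\lambda'\big\}.$$
The constraints are affine, so the Karush–Kuhn–Tucker conditions hold at a minimizer. They give $\gamma\ge0$ and reals $\kappa,\kappa'$ such that $\kappa+\gamma x$ and $\kappa'-\gamma x$ are nonnegative on $B$,
$$\lambda(x)(\kappa+\gamma x)=w\,\mathbf d_m(x),\qquad \lambda'(x)(\kappa'-\gamma x)=(1-w)\mathbf d_r(x),$$
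and $\gamma(\operatorname{mean}\lambda-\operatorname{mean}\lambda')=0$.

Put $u=\operatorname{mean}\lambda$. Summing over $x$ gives $\kappa+\gamma u=w$ and $\kappa+\kappa'=1$. Thus $A(x)=\kappa+\gamma x$ maps $B$ into $[0,1]$, so $\gamma\le1$, and
$$G=w\,\mathrm E\log\frac{A(X)}w+(1-w)\,\mathrm E\log\frac{1-A(Y)}{1-w}.\tag{3}$$

(i) The function $y\mapsto\exp(-e^y)$ is concave for $y\le0$. Therefore $e^{\mathrm E\log U}\le-\log\mathrm Ee^{-U}$ for any $U\in(0,1]$. Jensen's inequality in (3) now gives
$$e^G\le e^{\mathrm E\log A(X)}+e^{\mathrm E\log(1-A(Y))}\le-\log\mathrm Ee^{-A(X)}-\log\mathrm Ee^{A(Y)-1}=1+\phi_r(\gamma).$$
Hence $G\le\phi_r(\gamma)$.

(ii) Concavity gives $w\log(1+y/w)\le\log(1+y)$. So (3) implies
$$G\le\mathrm E\log(1+\gamma(X-u))+\mathrm E\log(1+\gamma(u-Y)).$$
If $\gamma\le\theta/4$, this is at most $\gamma\Delta_r\le\theta\Delta_r/4$. Otherwise Lemma 1, with $c=\gamma/\theta$, gives
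$$G\le\frac{\theta\Delta_r}4+\Big(c-\frac14\Big)\Big(2-\mathrm Ee^{-\theta(X-u)}-\mathrm Ee^{-\theta(u-Y)}\Big).$$
The two expectations have product one, so their sum is at least two. □

### 3.2. Learning Automaton Schemes

#### 3.2.1. Two-Action Fuzzy Environments

The *difference scheme* selects each action once per round. It stops when the two feedback sums differ by at least $\mathcal T$, and outputs the action with the larger sum.

#### 3.2.2. Multi-Action Fuzzy Environments

The *uniform scheme* selects every action $\lceil\mathcal T\rceil$ times and outputs one with the largest sum. Its price is nearly optimal, but it wastes interactions on clearly inferior actions.

The *rank scheme* avoids this waste. For a vector $x$ with a leader, define
$$\rho_x(g)=\sum_s\min\Big\{1,\frac g{\Delta_s(x)}\Big\},\qquad a_r(x)=\frac1{\rho_x(\Delta_r(x))^2}+\frac{\mathbf 1\{r\text{ leads }x\}}R.$$
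The number $\rho_x(\Delta_r(x))$ is a smoothed rank of $\alpha_r$. Each $a_r$ is continuous and lies in $[R^{-2},1]$. The weights are not normalized, so the total effort also depends on $x$.

**Algorithm 1** (the rank scheme)

1. *Initialization.* Select every action $\lceil\sqrt{\mathcal T}\rceil$ times, and let $x$ be the vector of sample means. If $x$ has no leader, start a new round.
2. *Action selection.* Select each $\alpha_r$ another $\lceil\mathcal Ta_r(x)\rceil$ times.
3. *State update.* Let $x'$ be the vector of sample means from step 2 alone.
4. *Convergence judgment.* If $\max_r|x_r'-x_r|\le\mathcal T^{-1/8}$, output the leader of $x$. Otherwise start a new round.

Every round uses fresh data.

### 3.3. Theoretical Analyses

**Lemma 2.** *The difference scheme and the uniform scheme are $\epsilon$-optimal and $\Xi$-driven. Their prices are at most $1/2$ and $R$, respectively.*

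*Proof.* For the difference scheme, let $W_n$ be the sum of $n$ independent copies of $X-Y$, whose mean is $\Delta>0$. If $\Pr\{X<Y\}=0$, no error occurs. Otherwise $\phi_r$ has a positive zero $\theta$. Optional stopping for the martingale $e^{-\theta W_n}$ then gives $\epsilon\le e^{-\theta\mathcal T}$.

The overshoot is at most one, so Wald's identity gives $\mathrm EN_1=\mathrm EN_2\sim\mathcal T/\Delta$. This proves (2). When errors are possible, Theorem 1(ii) gives $C\le2/(\theta\Delta)\le T^*/2$.

For the uniform scheme, (2) is immediate. Chernoff's bound and Theorem 1(i) give $\epsilon\le(R-1)e^{-\mathcal T/T^*}$, so $C\le RT^*$. □

The lower bounds use environments in which one action is noisy and the others are nearly deterministic. By (2), the allocation cannot depend on which action is the noisy one.

**Lemma 3.** *Let $Q\ge2$, and let a $\Xi$-driven scheme have price less than $P<\infty$. Fix a finite set $\mathcal Y\subset\mathbb R^R$ of vectors with leaders, a positive probability vector $w$, and $\eta>0$. There are positive numbers $n_r(y)$, with $t(y)=\sum_rn_r(y)$, such that the following hold whenever $y,y'\in\mathcal Y$ have different leaders.*

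*(a) If $y$ and $y'$ differ only in coordinate $k$, then*
$$t(y)\le P\Big(\frac{y_k-y'_k}{\Delta_k(y)}\Big)^2n_k(y').\tag{4}$$

*(b) If the scheme has $C\le T^*$ in all binary environments, and $m$ leads $y$, then*
$$t(y)\le(1+\eta)\Big(\max_{r\ne m}\frac{1/w_m+1/w_r}{\Delta_r(y)^2}\Big)\sum_rn_r(y')(y_r-y_r')^2.\tag{5}$$

*Proof.* Put $v=1/Q\in(0,1)$ and $s^2=v(1-v)$. For small $\delta>0$, consider the following environments with means $v+\delta y_r$.

- $\mathbf D^0(y)$ is binary.
- In $\mathbf D^k(y)$, for $1\le k\le R$, action $k$ is binary. Every other action is supported on two consecutive levels that enclose its mean, so its variance is $O(\delta)$.

We first bound their characteristic times. Let $s_r^2\in\{0,s^2\}$ be the limiting variances as $\delta\to0$, and let $\omega$ be any positive probability vector. For positive $f$,
$$\mathrm{KL}(\mathbf d\|\lambda)\ge\mathrm E_{\mathbf d}\log f+1-\mathrm E_\lambda f.$$
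Apply this to the two terms of (1), with $f(x)=1+c\delta(x-v)/\omega_m$ and $f(x)=1-c\delta(x-v)/\omega_r$, where $c>0$ is fixed. The terms involving $\lambda,\lambda'$ sum to $c\delta(\operatorname{mean}\lambda'-\operatorname{mean}\lambda)\ge0$. By Taylor expansion, the infimum in (1) is therefore at least
$$\delta^2\Big(c\Delta_r(y)-\frac{c^2}2\Big(\frac{s_m^2}{\omega_m}+\frac{s_r^2}{\omega_r}\Big)+o(1)\Big).$$
Optimizing $c$, or letting $c\to\infty$ if both limiting variances vanish, yields
$$\limsup_{\delta\to0}\delta^2T^*\le\max_{r\ne m}\frac{2(s_m^2/\omega_m+s_r^2/\omega_r)}{\Delta_r(y)^2}.\tag{6}$$
For $\mathbf D^0(y)$ we use $\omega=w$. For $\mathbf D^k(y)$ we let $\omega_k\to1$, which gives the bound $2s^2/\Delta_k(y)^2$.

Now fix $\delta$. Take $\mathbf D=\mathbf D^k(y)$ and $\mathbf D'=\mathbf D^k(y')$, with $k$ as in (a), or with $k=0$ in (b). Corresponding rows have the same support. The change-of-measure inequality [5, Lemma 1] states that, for every event $E$ determined by the stopped run,
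$$\sum_r\mathrm E_{\mathbf D'}N_r\,\mathrm{KL}(\mathbf d_r'\|\mathbf d_r)\ge\mathrm{kl}\big(\Pr\nolimits_{\mathbf D'}E,\Pr\nolimits_{\mathbf D}E\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. If $E$ is the event that the output is the leader of $y'$, the right side is at least $(1-\epsilon(\mathbf D'))\log(1/\epsilon(\mathbf D))-\log2$.

By (2) and finiteness, some positive $\zeta=\zeta(\mathcal T)\to0$ satisfies
$$|\mathrm E_{\mathbf D^k(y)}N_r-\mathrm E_{\mathbf D^0(y)}N_r|\le\zeta\,\mathrm E_{\mathbf D^0(y)}\tau\quad\text{for all }k,r,y.$$
Set $n_r(y)=\mathrm E_{\mathbf D^0(y)}[N_r+\zeta\tau]$. Then $\mathrm E_{\mathbf D'}N_r\le n_r(y')$ and $t(y)\sim\mathrm E_{\mathbf D}\tau$. Hence, as $\mathcal T\to\infty$,
$$t(y)\le(C(\mathbf D)+o(1))\sum_rn_r(y')\,\mathrm{KL}(\mathbf d_r'\|\mathbf d_r).$$
Each nonzero divergence here is asymptotic to $\delta^2(y_r-y_r')^2/(2s^2)$ as $\delta\to0$. Combine this with (6), choosing first $\delta$ small and then $\mathcal T$ large. All of the finitely many inequalities (4) and (5) then hold. □

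A sequential scheme could try to satisfy (4) by making $t$ very different at different scales. The next lemma prevents this when there is a spare action. Call a vector with a leader *low* if its last coordinate is $-1$ and its other coordinates lie in $[-1/2,1/2]$.

**Lemma 4.** *Put $\Lambda=(25P)^{2R}$. The numbers in Lemma 3 can be chosen so that, for all low $y,z\in\mathcal Y$,*
$$t(y)\le\Lambda\,n_R(z)\le\Lambda\,t(z).\tag{7}$$

*Proof.* Join $y$ to $z$ by $2R$ moves. First raise coordinate $R$ to $1$. Then, for each $k<R$ in turn, raise coordinate $k$ to $2$ and lower it to $z_k$. Finally lower coordinate $R$ to $-1$.

Every move changes the leader and has length at most $5/2$. Before the move, the moved coordinate has gap at least $1/2$. Add the intermediate vectors of all these paths to $\mathcal Y$, apply Lemma 3, and chain (4) along each path. □

**Theorem 2.** *For every $Q\ge2$,*
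$$\Pi(2,Q)=\tfrac12,\qquad R-1\le\Pi(R,Q)\le R\quad(R\ge3).$$

*Proof.* Lemma 2 gives the upper bounds. Suppose a $\Xi$-driven scheme has price less than $P$.

Let $R=2$. For $0\le j\le L+1$, let $z^j$ have coordinates $j$ and $j+1$, with the even one first. The vectors $z^{j-1}$ and $z^{j+1}$ are obtained from $z^j$ by moving different coordinates a distance $2$. All gaps equal one, so (4) gives
$$t(z^{j-1})+t(z^{j+1})\le4P\,t(z^j)\qquad(1\le j\le L).$$
Multiplying by $\sin(j\pi/(L+1))$ and summing gives $4P\ge2\cos(\pi/(L+1))$. As $L$ is arbitrary, $P\ge1/2$.

Let $R\ge3$, and suppose $P<R-1$. Choose $M>1$ and then $L$ so that
$$\mu=\frac P{R-1}\Big(\frac{M+1}{M-1}\Big)^2<1,\qquad \mu^L\Lambda<1.$$
Put $h_l=M^{l-L}/2$. We build a tree of low vectors of depth $L$. Its root $y^0$ has distinct first $R-1$ coordinates in $[-h_0,h_0]$. A vector $y'$ at depth $l<L$ has one child $y^{(k)}$ for each $k<R$. In that child, coordinate $k$ is replaced by $-h_{l+1}$ if $k$ leads $y'$, and by $h_{l+1}$ otherwise.

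At depth $l$, the first $R-1$ coordinates are distinct and lie in $[-h_l,h_l]$. Since $R-1\ge2$, each replacement changes the leader. Its length is at most $(M+1)h_l$, and $\Delta_k(y^{(k)})\ge(M-1)h_l$. Summing (4) over $k<R$ shows that some child satisfies $t(y^{(k)})\le\mu\,t(y')$.

Consequently some leaf $z$ satisfies $t(z)\le\mu^Lt(y^0)$. By (7), $t(z)\le\mu^L\Lambda\,t(z)<t(z)$, a contradiction. □

A natural way to use the transformation is to run an optimal P-model scheme on the transformed data. The next theorem shows that a $\Xi$-driven scheme of this kind loses an unbounded factor.

**Theorem 3.** *Let $R\ge3$ and $Q\ge2$. If a $\Xi$-driven scheme has $C\le T^*$ in every binary environment, then its price is infinite.*

*Proof.* Suppose the price is less than some finite $P\ge1$. Choose $M\ge3R$ and then $L$ so that
$$\mu=\frac{(1+1/M)^3}{1-R/M}\Big(1-\frac1\Lambda\Big)<1,\qquad\mu^L\Lambda<1.$$
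For $0\le l\le L$, put $b_l=(-M)^{l-L-1}$. Let $z^l$ be the low vector whose first two coordinates are $b_l,-b_l$ and whose coordinates $3,\dots,R-1$ equal $-1/2$.

Use Lemmas 3 and 4 with $\eta=1/M$, $w_r=1/M$ for $r\ge3$, and $w_1=w_2$. At $y=z^l$, the first two actions contribute at most $b_l^{-2}/(1-R/M)$ to the maximum in (5). Each other action contributes at most $4(M+4)\le M^2\le b_l^{-2}$.

Also $|b_l-b_{l-1}|=(1+1/M)|b_l|$, and (7) gives $n_1+n_2\le(1-1/\Lambda)t$ at $z^{l-1}$. So (5) yields $t(z^l)\le\mu\,t(z^{l-1})$. By (7), $t(z^L)\le\mu^L\Lambda\,t(z^L)$, a contradiction. □

The conflict disappears if constant factors are allowed and the P-model benchmark is expressed through $H$.

**Theorem 4.** *The rank scheme is $\epsilon$-optimal and $\Xi$-driven. In every environment,*
$$C(\mathbf D)\le\min\{72H,\ 576\,R\,T^*(\mathbf D)\}.$$

*Proof.* **Reduction to an inequality.** The rounds are independent and identically distributed. In each, $x\to\Xi$ in probability, and Hoeffding's inequality shows that step 4 accepts with probability tending to one. Wald's identity gives $\mathrm EN_r=(a_r(\Xi)+o(1))\mathcal T$, which proves (2).

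By the Hoeffding and Bernstein inequalities, a mean of $n$ signals from $\alpha_r$ deviates by at least $e$ with probability at most $2\exp(-nJ_r(e))$, where
$$J_r(e)=\max\Big\{2e^2,\frac{e^2}{2\sigma_r^2+2e/3}\Big\},\qquad J_r(0)=0.$$
Put $e_r=|x_r-\xi_r|$ and $\Phi(x)=\sum_ra_r(x)J_r(e_r)$. Acceptance requires $|x_r'-\xi_r|\ge e_r-\mathcal T^{-1/8}$ for every $r$. The $J_r$ are uniformly continuous on $[0,1]$. Given $x$, acceptance therefore has probability at most $2^R\exp(-\mathcal T\Phi(x)+o(\mathcal T))$, uniformly in $x$. Thus
$$C(\mathbf D)\le\frac{\sum_ra_r(\Xi)}{\inf\Phi(x)},\tag{8}$$
where the infimum is over $x$ whose leader is not $m$. It is shown below to be positive, which also gives $\epsilon$-optimality.

**The numerator.** Order the inverse gaps $1/\Delta_r$ as $h_1\ge\dots\ge h_R$. Put $V=\sum_sh_s$ and $V_i=\sum_s\min\{h_i,h_s\}$. The $i$-th smoothed rank is $V_i/h_i\ge i$. The $V_i$ are nonincreasing, with $V_1=V$. Let $k$ be the last index with $V_k\ge V/2$.

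The inverse squared ranks with $i\le k$ sum to at most $4H/V^2$. If $k<R$, the others sum to at most $1/k$. In that case $\sum_{s>k}h_s\le V_{k+1}<V/2$, so Cauchy–Schwarz gives $kH\ge V^2/4$. Since also $1/R\le H/V^2$ and $H\le V/\Delta_m$,
$$\sum_ra_r(\Xi)\le\frac{9H}{V^2}\le\frac9{V\Delta_m}.\tag{9}$$

**The gap bound.** Let $j\ne m$ lead $x$. Put
$$g=e_m+e_j,\qquad\rho=\rho_x(g)\le R,\qquad\pi_r=\frac1\rho\min\Big\{1,\frac g{\Delta_r(x)}\Big\}.$$
Then $\pi$ is a probability vector. Since $\rho_x(h)\le\rho\max\{1,h/g\}$ for all $h>0$, we have $a_r(x)\ge\pi_r^2$.

Moreover $g\ge\Delta_j+\Delta_m(x)$, so $\pi_m=\pi_j=1/\rho$. For every $r$,
$$\Delta_r\le\Delta_r(x)+g+e_r.$$
For $r\ne m$ this follows from the triangle inequality, and for $r=m$ from $\Delta_m\le\Delta_j\le g$. Multiplying by $\pi_r/\Delta_r$ gives
$$\pi_r\le\frac{2g/\rho+\pi_re_r}{\Delta_r}.\tag{10}$$
Put $u_r=\pi_re_r$, so that $g/\rho=u_m+u_j$. Summing (10) gives $1\le(2\sqrt2+1)V\|u\|_2\le4V\|u\|_2$. Hence $\Phi(x)\ge2\|u\|_2^2\ge1/(8V^2)$, and (8) and (9) give $C\le72H$.

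**The bound by $T^*$.** Write $K=1/T^*$. We have $\exp(y)\ge1+y+y^2\exp(-1)$ for $y\ge-1$, and every variance is at most $1/4$. These facts give
$$\phi_r(\theta)\le\theta\Delta_r-\theta^2(\sigma_m^2+\sigma_r^2)/3\qquad(0\le\theta\le1).$$
By Theorem 1(i), $K\le\Delta_r$ and $\sigma_r^2\le3\Delta_r^2/(4K)$ for all $r$. For $r=m$, apply the theorem to a second-best action. It follows that
$$J_r(e_r)\ge\frac{Ke_r}{4\Delta_r}\ge\frac K8\quad\text{for }r\in S:=\{r:e_r\ge\Delta_r/2\}.$$
There are three cases.

- If $j\in S$, then $a_j(x)\ge1/R$ gives $\Phi(x)\ge K/(8R)$.
- If $\sum_{r\in S}\pi_r\ge1/2$, then $\sum_{r\in S}\pi_r^2\ge1/(4R)$, so $\Phi(x)\ge K/(32R)$.
- Otherwise, (10) gives $\pi_r\le4g/(\rho\Delta_r)$ for $r\notin S$. Summing yields $\rho\le8gV$. Also $e_j<\Delta_j/2\le g/2$, so $e_m>g/2$ and $m\in S$. Therefore
$$\Phi(x)\ge\frac{Kg}{8\Delta_m\rho^2}\ge\frac K{64RV\Delta_m}.$$

Since $V\Delta_m\ge1$, the last bound holds in all three cases. Now (8) and (9) give $C\le576R/K$. □

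## 4. Comparisons

### 4.1. The Cost of BIFLA

BIFLA keeps a Beta law for each action, starting from $\mathrm{Beta}(Q+1,Q+1)$ and adding fractional rewards and penalties. For each rival of the current leader, it computes the smaller of the two Kullback–Leibler divergences between their Beta laws. It selects the leader with probability $1/2$ and divides the other half in inverse proportion to these factors. It stops when all factors reach $\mathcal T$.

**Proposition 1.** *Suppose every action returns each of $0$ and $1$ with positive probability. Then there are constants $c,c'>0$ such that, for large $\mathcal T$, BIFLA has*
$$\mathrm E\tau\ge c\,\mathcal T,\qquad\epsilon(\mathbf D)\ge\exp(-c'\mathcal T/\log\mathcal T).$$
*In particular, $C(\mathbf D)=\infty$.*

*Proof.* Let $\psi$ be the digamma function, and put $F(z',z)=\int_z^{z'}(z'-u)\psi'(u)\,du$. For parameters at least one, with $s=a+b$ and $s'=a'+b'$,
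$$\begin{aligned}\mathrm{KL}\big(\mathrm{Beta}(a,b)\,\|\,\mathrm{Beta}(a',b')\big)&=F(a',a)+F(b',b)-F(s',s)\\&=s'\,\mathrm{kl}(a'/s',a/s)+O(s+s').\end{aligned}\tag{11}$$
The second equality uses $0<\psi'(u)-1/u<1/u^2$.

By the strong law, there is $\eta>0$ such that, with probability at least $1/2$, all posterior means stay in $[\eta,1-\eta]$ forever. On that event, (11) shows that every factor after $t$ interactions is $O(t+1)$. This proves the first bound.

For the second, fix $i\ne m$. Consider the run that selects the actions cyclically, starting with $\alpha_i$, in which $\alpha_i$ always returns $1$ and the others always return $0$. Action $\alpha_i$ leads throughout. By (11), all factors during cycle $k$ equal $(1+o(1))k\log k$.

The factors are positive and asymptotically equal, so each step of this run has probability bounded below by a positive constant. The run stops with the wrong output within $O(\mathcal T/\log\mathcal T)$ steps. □

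The hypothesis holds in all fourteen environments listed in [1]. The loss comes from the stopping rule, since a short run of crisp signals makes its divergences grow faster than linearly.

### 4.2. Comparisons with State-of-the-Art Schemes

Table 1 collects the guarantees. They are analytical, and no simulations are reported.

*Table 1: Cost guarantees.*

| Scheme | Feedback used | Cost |
|---|---|---|
| Agrawal, Juneja and Glynn [4] | complete | at most $T^*$ |
| BIFLA [1] | transformed | infinite under Proposition 1 |
| Difference scheme, $R=2$ | transformed | at most $T^*/2$ |
| Uniform scheme | transformed | at most $RT^*$ |
| Rank scheme | transformed | at most $\min\{72H,576RT^*\}$ |

For two actions, reward sums alone halve the cost guarantee that follows from [4]. This compares guarantees: a fixed-confidence scheme may err less often than it promises, and it certifies its accuracy in all environments at once.

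In a binary environment, choosing $\lambda=\lambda'=\mathbf d_m$ in (1) and using $\mathrm{kl}(\xi_r,\xi_m)\le\Delta_r^2/(\xi_m(1-\xi_m))$ gives $T^*\ge\xi_m(1-\xi_m)H/2$. The rank scheme is therefore within a constant of the P-model benchmark whenever $\xi_m$ is bounded away from $0$ and $1$. This constant is independent of $R$, which no fixed-budget scheme achieves [11]. By Theorem 2, its price in fuzzy environments also has the best possible order among $\Xi$-driven schemes.

## 5. Conclusion

With two actions, the fuzzy-to-binary transformation permits a cost of half the characteristic time, and this constant is optimal among $\Xi$-driven schemes. With $R\ge3$ actions, its price lies between $R-1$ and $R$, however many feedback levels there are beyond two. Meeting the P-model benchmark exactly makes the price infinite, while the rank scheme keeps it of order $R$ and retains the gap complexity. The exact value of $\Pi(R,Q)$ within $[R-1,R]$ remains open, and the constants in Theorem 4 have not been optimized.

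## References

[1] C. Di, F.-Q. Li, and S.-H. Li. "Bayesian inference based learning automaton scheme in fuzzy environments." Manuscript.

[2] K. S. Narendra and M. A. L. Thathachar. *Learning Automata: An Introduction.* Prentice Hall, 1989.

[3] A. Garivier and E. Kaufmann. "Optimal best arm identification with fixed confidence." COLT, 2016.

[4] S. Agrawal, S. Juneja, and P. Glynn. "Optimal δ-correct best-arm selection for heavy-tailed distributions." ALT, 2020. Corrected version, arXiv:1908.09094.

[5] E. Kaufmann, O. Cappé, and A. Garivier. "On the complexity of best-arm identification in multi-armed bandit models." JMLR 17 (2016).

[6] P. Lu, C. Tao, and X. Zhang. "Variance-dependent best arm identification." arXiv:2106.10417 (2021).

[7] A. Lalitha, K. Kalantari, Y. Ma, A. Deoras, and B. Kveton. "Fixed-budget best-arm identification with heterogeneous reward variances." arXiv:2306.07549 (2023).

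[8] A. Barrier, A. Garivier, and G. Stoltz. "On best-arm identification with a fixed budget in non-parametric multi-armed bandits." ALT, 2023.

[9] J.-Y. Audibert, S. Bubeck, and R. Munos. "Best arm identification in multi-armed bandits." COLT, 2010.

[10] K. Balagopalan et al. "Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors." arXiv:2602.03972 (2026).

[11] A. Carpentier and A. Locatelli. "Tight (lower) bounds for the fixed budget best arm identification bandit problem." COLT, 2016.

[12] R. Degenne. "On the existence of a complexity in fixed budget bandit identification." COLT, 2023.

[13] M. Goldberger. "Fundamental limitations of fixed-budget best-arm identification." arXiv:2607.11635 (2026).

[14] J. Honda and A. Takemura. "An asymptotically optimal bandit algorithm for bounded support models." COLT, 2010.

[15] A. Wald. *Sequential Analysis.* Wiley, 1947.

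[16] M. Sobel and G. H. Weiss. "Play-the-winner sampling for selecting the better of two binomial populations." Biometrika 57 (1970).

[17] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko. "Best of both worlds: Stochastic & adversarial best-arm identification." COLT, 2018.

[18] Z. Karnin. "Verification based solution for structured MAB problems." NIPS, 2016.
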